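# Efficiently Verifiable Proofs of Submodular Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular function minimization asks for the cheapest subset of $n$ elements, given an oracle that evaluates the cost of any subset. Even *checking* a proposed minimizer appears expensive: the classical certificate, due to Edmonds, takes about $n^2$ evaluations to confirm. The absence of anything cheaper has been regarded as a barrier to subquadratic algorithms. We show that a randomized Verifier, helped by an untrusted and computationally unbounded Prover, needs only $O(n)$ evaluations, and that this is optimal. The protocol is exact, has one message and perfect completeness, and applies to arbitrary real-valued submodular functions. Only the Verifier's evaluations are counted; the Prover's message is exponentially long.

Our approach adapts the spot-checking paradigm that Karchmer, Pawelczyk and Neel developed for data attribution. Its core is a robustness lemma: every submodular function carries a distribution on sets such that any submodular function with a smaller minimum differs from it with probability $\Omega(1/n)$.

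## 1 Introduction

A set function is *submodular* if the marginal cost of an element never increases as the set grows. Cut functions, matroid ranks and entropies are submodular, and minimizing such functions is a basic task of combinatorial optimization.

Minimization also arises in the auditing of payments. Suppose that $n$ contributors divide the value of a convex cooperative game. The statement that no coalition is paid less than it could earn alone says precisely that a certain submodular function has minimum zero (Shapley, 1971). An auditor can evaluate a few coalitions, but the statement concerns all $2^n$ of them. This leads to the following question.

> *Can a minimizer of a submodular function be verified with $o(n^2)$ evaluations?*

**The Result, in Brief.** For randomized verification the answer is yes, and the right number of evaluations is $\Theta(n)$. The bound does not depend on the range or precision of the function.

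**Known Algorithms and Their Cost.** For integer values bounded by $M$, Lee, Sidford and Wong (2015) find a minimizer with $O(n^2\log(nM))$ evaluations. For arbitrary values, $O(n^2\log n)$ evaluations suffice if running time is ignored (Jiang, 2021). Subquadratic algorithms are known for small $M$ (Chakrabarty et al., 2017), including one with $\tilde O(nM^2)$ evaluations (Axelrod et al., 2020). Deterministic algorithms require $\Omega(n\log n)$ evaluations (Chakrabarty et al., 2022).

**The Certificate Barrier.** The standard proof of minimality comes from the min–max theorem of Edmonds (1970). It consists of up to $n$ orderings of the elements, each of which takes about $n$ evaluations to process. Lee, Sidford and Wong (2015) and Chakrabarty et al. (2017) discuss this quadratic cost as an obstacle to faster algorithms. Indeed, an algorithm is a Verifier that ignores its Prover, so a quadratic lower bound for verification would also hold for minimization. To our knowledge, no $o(n^2)$ bound was known for verifying the minimum of a general submodular function, even with randomness and an unrestricted Prover.

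**Naive Spot-Checking Fails.** Karchmer, Pawelczyk and Neel (2025) meet a similar difficulty when verifying that a data attribution is nearly optimal. Their Prover performs the expensive evaluations, and their Verifier repeats a random few. Frequent lies are caught, and a robustness lemma shows that infrequent lies barely move the estimated optimum.

This does not directly help with Edmonds' certificate. Its justification uses every one of its values, and finding one false value among $n^2$ takes about $n^2$ checks. Moreover, we want an exact minimizer, so there is no error tolerance to absorb the lies that go unnoticed.

**Informal Verification Guarantees.** We design a different spot-check and obtain:

- **Completeness.** With an honest Prover, the Verifier always outputs a minimizer.
- **Soundness.** With any Prover, the Verifier is unlikely to output a set that is not a minimizer.
- **Efficiency.** The Verifier evaluates the function on $O(n)$ sets.

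**Remark 1.** As usual in certificate complexity, we do not charge for communication or local computation. Our Prover sends the whole table of values. We do not obtain a polynomial-time protocol or a faster minimization algorithm, and the question remains open for deterministic Verifiers.

### 1.1 Our Contributions

**Conceptual contributions.** We show that spot-checking can certify *exact* optimality. In the terminology of Aaronson (2008), we determine the randomized certificate complexity of submodular minimization up to a constant factor. Consequently, the cost of verification is no obstacle to a randomized algorithm with linearly many evaluations.

**Technical contributions.** The Verifier checks two kinds of objects: a constant number of complete chains of sets, and $O(n)$ *squares*, which are second differences costing four evaluations each. Submodularity lets a square contribute to the proof even though no chain through it is checked. The main step is an inequality that compares the lies needed to hide two different sets (Lemma 6).

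**Earlier ideas that we use.** The division into frequent and infrequent lies follows Karchmer, Pawelczyk and Neel (2025). Our distribution on chains appears in the study of Feynman integrals (Panzer, 2023; Borinsky, 2023). Jambulapati et al. (2023) use a closely related measure to choose sampling weights when sparsifying sums of symmetric submodular functions. Our last step applies the optimal design theorem of Kiefer and Wolfowitz (1960).

## 2 Formal Verification Framework and Main Theorem

A function $g:2^{[n]}\to\mathbb R$ is submodular if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B$.

**Communication.** The Prover and the Verifier may exchange any finite sequence of messages. Messages may contain function values, which are represented exactly. The Verifier's coins are private.

**Shared resources.** Both parties have an evaluation oracle for $g$, which is promised to be submodular. The *cost* is the maximum number of evaluations made by the Verifier.

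**Termination.** The Verifier outputs either a subset of $[n]$ or $\mathrm{abort}$.

### 2.1 The Protocol Guarantees

**Definition 1.** A protocol is a *$\delta$-verifier for submodular minimization* if the following hold for every submodular $g$.

- **Completeness.** With the honest Prover, the output is a minimizer of $g$ with probability at least $1-\delta$.
- **Soundness.** With any Prover, the output is a set that does not minimize $g$ with probability at most $\delta$.

**Why Not a Proof of Proximity?** Proofs of proximity (Rothblum et al., 2013; Amir et al., 2025) show that an input is close to one with the claimed property. That is too weak here, because changing one of the $2^n$ values can change the minimizer (Appendix C.3). Protocols for robust oracle computations (Chen et al., 2026) assume that a small fraction of wrong answers cannot change the outcome. In our setting, this is the property that must be proved.

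### 2.2 Main Theorem

**Theorem 1 (Main Protocol Theorem).** *For every $n$ and $\delta\in(0,1)$, there is a $\delta$-verifier for submodular minimization of cost at most*
$$3+\lceil 2^{14}\,n\ln(1/\delta)\rceil .$$
*It uses one message, has perfect completeness, and makes its evaluations non-adaptively. Conversely, for $n\ge2$, every $\delta$-verifier has cost at least $(1-2\delta)n$.*

We have not optimized the constant. Appendix D applies the theorem to the auditing of payments and to lower-bound methods.

## 3 A "Simple" Deterministic Verification Protocol

We first recall the quadratic baseline. Suppose $g(\emptyset)=0$, and write $x(S)=\sum_{i\in S}x_i$. An ordering $\pi$ of $[n]$ defines a *chain* $T_k=\{\pi(1),\dots,\pi(k)\}$ and a *greedy vector* $b$, given by
$$b_{\pi(k)}=g(T_k)-g(T_{k-1}).$$
Edmonds (1970) proved that
$$\min_S g(S)=\max_x\sum_i\min(x_i,0),$$
where $x$ ranges over convex combinations of greedy vectors. These vectors lie in a hyperplane, so $n$ of them suffice by Carathéodory's theorem.

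1. **Prover:** Send a minimizer $S_0$, at most $n$ orderings, and their convex weights.
2. **Verifier:** Evaluate every chain and form $x$. Output $S_0$ if $g(S_0)=\sum_i\min(x_i,0)$, and abort otherwise.

**Motivation for Spot-Checking.** This Verifier pays $n$ evaluations for each greedy vector. However, exchanging two adjacent elements of an ordering changes its greedy vector by an amount that only four evaluations determine. We will check a few greedy vectors in full and spend the remaining budget on these changes.

## 4 An Improved Spot-Checking Protocol

Call a set *nontrivial* if it is neither $\emptyset$ nor $[n]$. Call a set function *normalized* if it vanishes on $\emptyset$ and $[n]$.

**Lemma 1 (Robust Minimality).** *Let $n\ge3$, and let $f$ be normalized, submodular and nonnegative. There is a distribution $\mu_f$ on subsets of $[n]$ such that every normalized submodular $g$ with $\min g<0$ satisfies*
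$$\Pr_{T\sim\mu_f}[\,g(T)\ne f(T)\,]\ \ge\ \frac{1}{2^{14}n}.$$

We construct $\mu_f$ in Appendix B. For $n\le2$ the Verifier reads all of $g$. For $n\ge3$ the protocol is as follows.

- **Round 1 (Prover to Verifier): The Claim.**
  - Send a table $F:2^{[n]}\to\mathbb R$. The honest Prover sends $F=g$.
- **Round 2 (Verifier): Verification.**
  - **Consistency check.** Abort if $F$ is not submodular. Otherwise, let $S_0$ minimize $F$, and put $m=F(S_0)$. Let $f$ be the normalized function equal to $F-m$ on nontrivial sets.
  - **Spot-checking.** Draw $\lceil2^{14}n\ln(1/\delta)\rceil$ independent sets from $\mu_f$. Evaluate $g$ on these sets and on $\emptyset$, $[n]$ and $S_0$. Abort if any value differs from $F$.
  - **Output.** Return $S_0$.

### 4.1 Proof Sketch of Main Theorem

**Completeness and Efficiency.** Both can be read off from the protocol.

**Soundness.** After normalizing, suppose that $f\ge0$ but $g(S)<0$. Take a random ordering and slide the elements of $S$ toward the front. The total greedy weight of $S$ increases, one square at a time, until it equals the value of $S$.

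If random chains often contain a lie, the Prover is caught. Otherwise, the processes for $f$ and $g$ usually start at the same value and end on opposite sides of zero. We show that the Prover must then lie on a constant fraction of a certain measure $\omega_S$ on squares.

The Verifier does not know $S$. However, the false squares define a linear functional that is large at $S$. We prove that this functional can be large at another set $S'$ only if $\omega_{S'}$ also contains many false squares. The functional lives in dimension $n-1$, so one fixed distribution on $S'$ detects it at a loss of only a factor $n$.

## Appendix A: Preliminaries

### A.1 Squares and the Lovász Extension

For a set $T$ and distinct $a,c\notin T$, the *square* $Q=\{T,\,T+a,\,T+c,\,T+a+c\}$ has *curvature*
$$\kappa^f(Q)=f(T+a)+f(T+c)-f(T)-f(T+a+c).$$
A function is submodular exactly when all its curvatures are nonnegative. The sets $\emptyset$ and $[n]$ occur in this formula only with a minus sign. Hence lowering their values preserves submodularity, as does adding one constant to all values.

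Let $f$ be normalized. A point $z\in\mathbb R^n$ without ties determines an ordering $\pi$ by decreasing coordinates. It therefore determines a chain $(T_k)$ and a greedy vector $b^f(z)$. The *Lovász extension* of $f$ is the continuous function given at such points by
$$\hat f(z)=\langle b^f(z),z\rangle=\sum_{k=1}^{n-1}f(T_k)\,\bigl(z_{\pi(k)}-z_{\pi(k+1)}\bigr). \tag{1}$$
It is convex when $f$ is submodular (Lovász, 1983). Two facts follow directly from the definition of the greedy vector.

- **(G1)** Suppose $z_a$ rises past $z_c$, and $T$ is the set of elements above both. Then $b^f$ changes by $\kappa^f(Q)(e_a-e_c)$, where $Q$ is the square of $T,a,c$.
- **(G2)** If all elements of $S$ lie above all other elements, then $b^f(z)(S)=f(S)$.

### A.2 Two Facts from Convex Geometry

Both facts are classical. We include their short proofs.

**Lemma 2.** *Let $w\ge0$ be a bounded concave function on a convex body, with $\mathbb E w>0$ under the uniform distribution. Then $\mathbb E w^2\le2(\mathbb E w)^2$, and $\Pr[w<r]\le r/\mathbb E w$ for all $r>0$.*

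*Proof.* By the Brunn–Minkowski inequality, $G(r)=\Pr[w\ge r]$ is log-concave on $[0,\infty)$. Since $G(0)=1$, this gives $G(r+s)\le G(r)G(s)$. Integrating over $r,s\ge0$ proves the first claim. The second follows from
$$\mathbb E w\le r+\int_0^\infty G(r+s)\,ds\le r+G(r)\,\mathbb E w.\qquad\square$$

**Lemma 3 (Kiefer–Wolfowitz).** *Suppose finitely many vectors $u_i$ span a real space of dimension $k$. There is a distribution $\nu$ on the indices such that, for every linear functional $\phi$ and every $i$,*
$$\phi(u_i)^2\le k\;\mathbb E_{j\sim\nu}\,\phi(u_j)^2 .$$

*Proof.* In any basis, choose $\nu$ to maximize the determinant of $M=\mathbb E_{j\sim\nu}u_ju_j^\top$. Moving $\nu$ toward the point mass at $i$ changes $\log\det M$ at rate $u_i^\top M^{-1}u_i-k$, which must be nonpositive. By Cauchy–Schwarz,
$$\phi(u_i)^2\le(u_i^\top M^{-1}u_i)(\phi^\top M\phi)\le k\,\phi^\top M\phi.\qquad\square$$

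## Appendix B: The Spot-Check Distribution

Let $n\ge3$, and let $f$ be normalized and submodular. We first assume that $f$ is **strictly positive on nontrivial sets**.

**The body.** The extension $\hat f$ is well defined on the $(n-1)$-dimensional space $U=\mathbb R^n/\mathbb R\mathbf 1$. Fix a Lebesgue measure $dz$ on $U$, and put
$$\psi=1-\hat f,\qquad P=\{z\in U:\psi(z)\ge0\}.$$
The function $\psi$ is concave. By (1) and positivity, $P$ is a compact convex set with $0$ in its interior.

**Lines.** For nontrivial $S$, let $v_S\in U$ be the class of the indicator vector of $S$. An *$S$-line* is a line $\ell=\{z+tv_S:t\in\mathbb R\}$. We give the space of $S$-lines the Lebesgue measure $d\ell$ for which $dz=d\ell\,dt$. For $y\in P$, let
$$d_S(y)=\max\{d\ge0:\ y+dv_S\in P\ \text{ and }\ y-dv_S\in P\}.$$

**Creases.** Give each hyperplane $\{z_a=z_c\}$ in $U$ the Lebesgue measure $\lambda$ for which $(y,t)\mapsto y+tv$ preserves volume whenever $v_a-v_c=1$. The choice of $v$ does not matter, because shears preserve volume.

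A *crease* is a point of $P$ with exactly one tied pair $\{a,c\}$. Almost every point of $P$ on one of these hyperplanes is a crease. A crease $y$ determines a square $Q(y)$, in which $T$ is the set of elements above the tie. Write $\kappa(y)=\kappa^f(Q(y))$.

Let $H_S$ be the set of creases whose tied pair has exactly one element in $S$. Define a measure on creases, and its total mass, by
$$\omega_S(Z)=\int_{Z\cap H_S}d_S(y)\,\kappa(y)\,d\lambda(y),\qquad \tau_S=\omega_S(H_S).$$
If $S$ separates $a$ from $c$, then each $S$-line crosses $\{z_a=z_c\}$ exactly once, and this correspondence identifies $\lambda$ with $d\ell$. Therefore
$$\omega_S(Z)=\int\ \sum_{y\in\ell\cap Z\cap H_S}d_S(y)\,\kappa(y)\ d\ell. \tag{2}$$
Lemma 4 below implies that $0<\tau_S<\infty$.

**The distribution.** The vectors $u_S=v_S/\tau_S$ span $U$. Let $\nu$ be the distribution on nontrivial sets that Lemma 3 provides for them. To sample from $\mu_f$, perform one of the following, each with probability $1/2$.

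1. **Chain check.** Draw $z$ uniformly from $P$. Output a uniformly random one of the $n-1$ nontrivial sets in its chain.
2. **Square check.** Draw $S'\sim\nu$, and then a crease $y\sim\omega_{S'}/\tau_{S'}$. Output a uniformly random one of the four sets in $Q(y)$.

**Functions with zeros.** Suppose $f$ is only nonnegative. Let $f_k$ be obtained by adding $1/k$ to its value on every nontrivial set. By Appendix A.1, $f_k$ is submodular. Define $\mu_f$ to be any limit point of the sequence $\mu_{f_k}$. One exists because the distributions on $2^{[n]}$ form a compact set.

## Appendix C: Proof of Main Theorem

### C.1 Supporting Lemmas: Robust Minimality

In Lemmas 4–6, $f$ is strictly positive on nontrivial sets.

On almost every $S$-line, ties occur one pair at a time, and each tied pair is separated by $S$. We restrict attention to such lines that meet the interior of $P$. Each meets $P$ in a *chord*, which we parametrize by $t\in[\alpha,\beta]$ in the direction $v_S$. Write
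$$\gamma=\frac{\alpha+\beta}{2},\qquad w(\ell)=\beta-\alpha,\qquad h(\ell)=\max_\ell\psi .$$
Along the chord, $\psi$ is concave and piecewise linear, and it vanishes at both ends. Its slope is $-b^f(z)(S)$. By (G1), the slope drops by $\kappa(t)$ at each crease $t$. The *weight* of the chord is its contribution to $\tau_S$ in (2), namely
$$\sum_t\kappa(t)\min(t-\alpha,\ \beta-t).$$

**Lemma 4 (Chord Weights).** *The weight of a chord equals $2\psi(\gamma)$. In particular, it lies between $h(\ell)$ and $2h(\ell)$.*

*Proof.* Let $t_0\in(\alpha,\beta)$ not be a crease. Expanding $\psi(\beta)=0$ and $\psi(\alpha)=0$ around $t_0$ gives
$$\sum_{t>t_0}\kappa(t)(\beta-t)=\psi(t_0)+\psi'(t_0)(\beta-t_0), \tag{3}$$
$$\sum_{t<t_0}\kappa(t)(t-\alpha)=\psi(t_0)-\psi'(t_0)(t_0-\alpha).$$
Add these identities and let $t_0$ decrease to $\gamma$. For the second statement, a nonnegative concave function on an interval is at least half its maximum at the midpoint. $\square$

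Now fix a normalized submodular $g$, and let $D=\{T:g(T)\ne f(T)\}$. Call a point *clean* if it has no ties and its chain avoids $D$. Let $Z_D$ be the set of creases whose square meets $D$.

**Lemma 5 (A Hidden Set Forces Lies).** *Suppose that $g(S)\le0$ for a nontrivial set $S$, and that all but at most a $2^{-13}$ fraction of the volume of $P$ is clean. Then $\omega_S(Z_D)\ge\tau_S/4$.*

*Proof.* Call a chord of an $S$-line *good* if it has a clean point $t_0\in(\gamma,\beta)$, and *bad* otherwise.

*Step 1: On a good chord, $Z_D$ carries at least half of the weight.* At the clean point $t_0$ we have $b^g(S)=b^f(S)=-\psi'(t_0)$. Move along the line from $t_0$ to $+\infty$. By (G1), $b^g(S)$ increases at each tie by a curvature of $g$, which is nonnegative. At a crease outside $Z_D$, this curvature equals $\kappa(t)$. By (G2), the final value is $g(S)\le0$. Hence
$$0\ \le\sum_{t>t_0,\ t\notin Z_D}\kappa(t)\ \le\ \psi'(t_0). \tag{4}$$
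Thus the creases outside $Z_D$ contribute at most $\psi'(t_0)(\beta-t_0)$ to the left side of (3). It follows that
$$\sum_{t>t_0,\ t\in Z_D}\kappa(t)(\beta-t)\ \ge\ \psi(t_0)\ \ge\ \psi(\gamma).$$
The last inequality holds because $\psi$ is concave and, by (4), $\psi'(t_0)\ge0$. For $t>\gamma$ we have $d_S=\beta-t$, so Lemma 4 proves the claim.

*Step 2: Good chords carry at least half of $\tau_S$.* Let $\ell$ be uniform among the $S$-lines that meet $P$. These lines form a convex body, on which $w$ and $h$ are nonnegative and concave.

Half of every bad chord contains no clean point, so $\mathbb E[w\,\mathbf 1_{\rm bad}]\le2^{-12}\,\mathbb E w$. Taking $r=2^{-6}\,\mathbb E w$ in Lemma 2, we get
$$\Pr[\text{bad}]\le\Pr[w<r]+\frac{\mathbb E[w\,\mathbf 1_{\rm bad}]}{r}\le2^{-6}+2^{-6}=\frac1{32}.$$
By Cauchy–Schwarz and Lemma 2,
$$\mathbb E[2h\,\mathbf 1_{\rm bad}]\le2\sqrt{\mathbb E h^2\cdot\Pr[\text{bad}]}\le\tfrac12\,\mathbb E h .$$
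By Lemma 4, the left side bounds the expected weight of bad chords, while the expected weight of all chords is at least $\mathbb E h$. This proves Step 2, and the two steps together prove the lemma. $\square$

**Lemma 6 (Comparing Two Sets).** *For all nontrivial $S,S'$ and every measurable set $Z$ of creases,*
$$\omega_S(Z\cap H_{S'})^2\le32\,\tau_{S'}\,\omega_{S'}(Z).$$

*Proof.* Fix $r>0$, and let $Y=\{y\in P:d_S(y)>r\,d_{S'}(y)\}$. We claim that
$$\omega_S(Y)\le8\,\tau_{S'}/r. \tag{5}$$
The lemma follows from this claim. On $H_{S'}\setminus Y$, the density of $\omega_S$ is at most $r$ times that of $\omega_{S'}$. Hence
$$\omega_S(Z\cap H_{S'})\le r\,\omega_{S'}(Z)+8\,\tau_{S'}/r,$$
and we take the infimum over $r$.

It remains to prove (5). If $S'$ is $S$ or its complement, then $d_S=d_{S'}$ and $\tau_S=\tau_{S'}$. In that case $Y$ is empty for $r\ge1$, and (5) is trivial for $r<1$.

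Otherwise, $v_S$ and $v_{S'}$ are linearly independent. Slice $U$ into planes
$$\Pi=\{z_0+s\,v_S+t\,v_{S'}\},$$
with the measure on planes normalized so that $dz=d\Pi\,ds\,dt$. The $S$-lines are horizontal and have measure $d\Pi\,dt$. The $S'$-lines are vertical and have measure $d\Pi\,ds$.

Fix a plane that meets the interior of $P$, and put $K=P\cap\Pi$. Let $w_\Pi$ be the length of the projection of $K$ onto the horizontal axis, and let $h_\Pi=\max_K\psi$.

*Step 1: Every $y\in Y\cap\Pi$ is within height $w_\Pi/r$ of the top or the bottom of $K$.* Place $y$ at the origin. Put $d=d_S(y)>0$ and $d'=d_{S'}(y)<d/r$. One of the points $(0,\pm d')$ is on the boundary of $K$. Take a supporting line there. It is not vertical, because both points $(\pm d,0)$ belong to $K$.

After reflecting the vertical axis if necessary, $K$ lies in a half-plane
$$t\le t_1+\sigma s,\qquad |t_1|=d'.$$
The points $(\pm d,0)$ give $|\sigma|d\le t_1\le d'$, so $|\sigma|<1/r$. They also show that every point of $K$ has $|s|\le w_\Pi-d$. Therefore every point of $K$ satisfies
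$$t\le d'+(w_\Pi-d)/r<w_\Pi/r,$$
as required.

*Step 2: Comparing contributions.* By Step 1, the heights of the horizontal chords that meet $Y$ form a set of measure at most $2w_\Pi/r$. Each such chord has weight at most $2h_\Pi$ by Lemma 4. So $\Pi$ contributes at most $4w_\Pi h_\Pi/r$ to $\omega_S(Y)$.

The maximum of $\psi$ on the vertical chord at $s$ is a nonnegative concave function of $s$. It is defined on an interval of length $w_\Pi$ and attains the value $h_\Pi$, so its integral is at least $w_\Pi h_\Pi/2$. By Lemma 4, $\Pi$ contributes at least this much to $\tau_{S'}$. Integrating over $\Pi$ proves (5). $\square$

**Proof of Lemma 1.** Choose $S$ with $g(S)<0$. Since $g$ is normalized, $S$ is nontrivial. First assume that $f$ is strictly positive on nontrivial sets.

**Case 1: More than a $2^{-13}$ fraction of $P$ is not clean.** The chain check outputs a member of $D$ with probability at least $2^{-13}/(n-1)$. Hence $\mu_f(D)\ge2^{-14}/n$.

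**Case 2: At most a $2^{-13}$ fraction of $P$ is not clean.** For $y\in H_S$, write its tied pair as $a(y)\in S$ and $c(y)\notin S$. Define a linear functional on $U$ by
$$\phi(z)=\int_{Z_D}\bigl(z_{a(y)}-z_{c(y)}\bigr)\,d\omega_S(y).$$
At $z=v_S$ the integrand is $1$, so Lemma 5 gives
$$\phi(u_S)=\omega_S(Z_D)/\tau_S\ge1/4 .$$
At $z=v_{S'}$ the integrand has absolute value $1$ on $H_{S'}$ and vanishes elsewhere. So Lemma 6 gives
$$\phi(u_{S'})^2\le\frac{\omega_S(Z_D\cap H_{S'})^2}{\tau_{S'}^2}\le32\,\frac{\omega_{S'}(Z_D)}{\tau_{S'}} .$$
By the choice of $\nu$,
$$\frac1{16}\le\phi(u_S)^2\le32(n-1)\;\mathbb E_{S'\sim\nu}\,\frac{\omega_{S'}(Z_D)}{\tau_{S'}} .$$
The last expectation is the probability that the square check draws a square meeting $D$. This probability is therefore at least $2^{-9}/n$, and
$$\mu_f(D)\ge\frac12\cdot\frac14\cdot\frac{2^{-9}}{n}\ge\frac{2^{-14}}{n}.$$

Finally, suppose that $f$ is only nonnegative. Form $f_k$ and $g_k$ by adding $1/k$ on nontrivial sets. They are normalized and submodular, and they disagree exactly on $D$. For all large $k$ we have $g_k(S)<0$, and hence $\mu_{f_k}(D)\ge2^{-14}/n$. This inequality passes to the limit point $\mu_f$. $\square$

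### C.2 Completeness, Soundness and Efficiency

**Completeness.** If $F=g$, every check passes and $S_0$ minimizes $g$.

**Soundness.** Fix the Prover's message $F$, and suppose that $S_0$ does not minimize $g$. We may assume that $F$ is submodular and agrees with $g$ on $\emptyset$, $[n]$ and $S_0$, since the Verifier aborts otherwise.

Let $g^\circ$ be the normalized function equal to $g-m$ on nontrivial sets. Both $F$ and $g$ are at least $m$ on $\emptyset$ and $[n]$. Thus $f$ and $g^\circ$ arise by subtracting a constant and then lowering these two values, so both are submodular. Also $f\ge0$.

Some set has $g$-value below $g(S_0)=m$, and this set must be nontrivial. Hence $\min g^\circ<0$. By Lemma 1, each sample from $\mu_f$ exposes a disagreement between $F$ and $g$ with probability at least $2^{-14}/n$. The probability that all samples miss is at most
$$\bigl(1-2^{-14}/n\bigr)^{2^{14}n\ln(1/\delta)}\le\delta .$$

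**Efficiency.** The Verifier evaluates $g$ on three fixed sets and on the samples. All of these are chosen from $F$ and the Verifier's coins, before any evaluation is made.

### C.3 The Lower Bound

For $n\ge2$ and $i\in[n]$, define the submodular functions
$$g_0(S)=n\min(|S|,1)-|S|,\qquad g_i(S)=n\min(|S\setminus\{i\}|,1)-|S| .$$
The minimizers of $g_0$ are $\emptyset$ and $[n]$, with value $0$. The function $g_i$ differs from $g_0$ only at $\{i\}$, where it equals $-1$. So $\{i\}$ is its unique minimizer.

Take any $\delta$-verifier, and let the Prover always act as the honest Prover for $g_0$. With oracle $g_0$, the output is $\emptyset$ or $[n]$ with probability at least $1-\delta$. With oracle $g_i$, soundness bounds this probability by $\delta$.

Under the same coins, the two executions coincide unless the Verifier evaluates $\{i\}$. Therefore, with oracle $g_0$, it evaluates each singleton with probability at least $1-2\delta$. Its expected number of evaluations is at least $(1-2\delta)n$. This completes the proof of Theorem 1. $\square$

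## Appendix D: Two Consequences

**Verifying payments.** A convex game is a function $v:2^{[n]}\to\mathbb R$ such that $v(\emptyset)=0$ and $-v$ is submodular. A payment vector $x$ lies in its *core* if $x([n])=v([n])$ and $x(S)\ge v(S)$ for all $S$.

**Corollary 1.** *Exact membership in the core of a convex game can be verified with $O(n\log(2/\delta))$ evaluations of the game, perfect completeness, and soundness error $\delta$.*

*Proof.* Run the protocol on the submodular function $g(S)=x(S)-v(S)$. Accept if $g([n])=0$ and the protocol outputs a set of value $0$. $\square$

**Limits of hiding arguments.** A common way to prove an oracle lower bound is to fix one function and hide a better solution in a random modification of it. For unconstrained submodular minimization, this method cannot give a superlinear bound against randomized algorithms.

**Corollary 2.** *For every submodular $F$, there is a non-adaptive algorithm with $O(n)$ evaluations that always accepts $F$ and, with probability at least $2/3$, rejects each submodular $g$ with $\min g\ne\min F$.*

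*Proof.* Run the Verifier with the fixed message $F$ and $\delta=1/3$, and reject if it finds a disagreement with $F$. If $g(S_0)\ne F(S_0)$, it always finds one. Otherwise $\min g<g(S_0)$, and the soundness analysis applies. $\square$
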